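# Typical points of the complementarity set for the cone of copositive matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complementarity set of the cone of copositive $p\times p$ matrices is parametrized by the difference of its two components, so it carries a natural Gaussian measure. Kostyukova attached to its points a system of bi-linear defining equations, with one matrix equation for each convex piece of the zero set of the copositive component. We ask how large this system is at a typical point.

We prove that, with probability tending to one, there are at least $(1-o(1))p$ matrix equations, and every one of them has size $\sqrt p\,\ln p$ up to absolute constant factors. We also show that the completely positive cone has statistical dimension $\delta=p^{3/2}(\ln p-3\ln\ln p+O(1))$, and that a Gaussian symmetric matrix is copositive with probability $\exp(-\delta/2+O(p^{3/2}))$.

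**AMS classification:** 90C25, 90C33, 15B48, 52A22, 60B20

## 1. Introduction

The complementarity set $\mathbb C(\mathcal K)$ of a proper cone $\mathcal K\subset\mathbb R^N$ consists of the orthogonal pairs $(x,u)\in\mathcal K\times\mathcal K^*$. It is an $N$-dimensional manifold [17]: by Moreau's decomposition, $(x,u)\mapsto u-x$ maps it homeomorphically onto $\mathbb R^N$. Pulling back the standard Gaussian measure gives a meaning to the words *typical complementary pair*.

For symmetric cones, typical pairs are well understood [2]. For the semidefinite cone both components have about half the full rank, and the $p(p+1)/2$ equations $XU+UX=0$ serve at every point.

The cones $\mathcal{COP}(p)$ and $\mathcal{CP}(p)$ of copositive and completely positive matrices behave differently. Kostyukova [14] described $\mathbb C(\mathcal{COP}(p))$ near a non-degenerate point $(X,U)$ by a system of equations of the semidefinite type. Each equation involves one principal submatrix of $X$, whose index set we call a *block*. The blocks depend on the point and can have any size from $1$ to $p$. This raises the question of which sizes one actually meets.

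In this paper we show that, at a typical point, **all blocks have size between $c\sqrt p\ln p$ and $C\sqrt p\ln p$**. The same is true of the support of every zero of $X$, and of every nonzero column in every cp-factorization of $U$. The system then has at least $cp^2\ln^2p$ scalar equations.

The proof requires the statistical dimension [3] of the completely positive cone with a relative error $O(1/\ln p)$. We obtain it together with the solid angle of the copositive cone:
$$\delta(\mathcal{CP}(p))=p^{3/2}\big(\ln p-3\ln\ln p+O(1)\big),$$
$$\ln\mathbb P\{G\in\mathcal{COP}(p)\}=-\tfrac12\,p^{3/2}\big(\ln p-3\ln\ln p+O(1)\big).$$
Here $G$ is a standard Gaussian symmetric matrix.

We know of no published determination of the order of growth of either quantity. For the semidefinite cone they are $p(p+1)/4$ and $-(\frac14\ln3+o(1))p^2$, see [3, 10]. Volume radii of sections of $\mathcal{COP}(p)$ and $\mathcal{CP}(p)$ are studied in [13]. Estimates of that kind concern volumes up to factors $e^{O(p^2)}$, and so do not see the scale $p^{3/2}\ln p$.

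Two other ways of moving a Gaussian matrix to the boundary of $\mathcal{COP}(p)$ have been examined. A shift along the all-ones matrix gives the random standard quadratic program, whose solutions are extremely sparse [8, 9]. A shift along the identity gives non-negative principal component analysis [15]. Our matrix $X$ is instead the *nearest* copositive matrix, and it is not Gaussian.

The work closest in method is that of Chen and Sen [7] on Gaussian quadratic forms over $\ell_q$ balls. Test vectors made of one spike and a spread-out tail occur there. So does the zero-temperature form of Guerra's bound [12], which we use below.

Section 2 fixes the notation and the question. Section 3 contains the Gaussian estimates. In Section 4 we compute the statistical dimension and the solid angle, and in Section 5 we determine the size of the blocks. Section 6 comments on the scope of the results. Three auxiliary lemmas are proved in the appendix.

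## 2. Problem statement

Let $\mathbb S(p)$ be the space of symmetric $p\times p$ matrices with the inner product $A\bullet B={\rm trace}(AB)$. We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $I$ for the identity matrix, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_M$ for the indicator vector of $M$. The vector $t\wedge\tau$ has entries $\min(t_k,\tau)$, and $x_+=\max(x,0)$. The two mutually dual cones are
$$\mathcal{COP}(p)=\{X\in\mathbb S(p):t^\top Xt\ge0\ \ \forall t\in\mathbb R^p_+\},\qquad \mathcal{CP}(p)={\rm cone}\{tt^\top:t\in\mathbb R^p_+\}.$$

A *zero* of $X\in\mathcal{COP}(p)$ is a nonzero $t\in\mathbb R^p_+$ with $t^\top Xt=0$. For a zero $t$ put $M(t)=\{k:(Xt)_k=0\}$. Since $Xt\ge0$, we have
$${\rm supp}(t)\subset M(t),\qquad y^\top Xt=0\ \text{ whenever }{\rm supp}(y)\subset M(t).\tag{1}$$

Let $T_a(X)$ be the set of zeros with $\|t\|_1=1$. In [14, Section 3] it is written as a finite union of convex polytopes $T_a(s)$, $s\in S$. The block $P_*(s)$ is the union of the supports of the points of $T_a(s)$, and $p(s)=|P_*(s)|$. By convexity, each block is itself the support of a zero.

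The system of defining equations is
$$\mathcal A(X,s)W(s)+W(s)\mathcal A(X,s)=0\quad\forall s\in S,\qquad U=\sum_{s\in S}\mathcal B(W(s),s).\tag{2}$$
Here $\mathcal A(X,s)$ is the principal submatrix on $P_*(s)$, the matrices $W(s)\in\mathbb S(p(s))$ are additional unknowns, and $\mathcal B$ pads a matrix with zeros. The number of scalar bi-linear equations is $m=\sum_sp(s)(p(s)+1)/2$.

System (2) can be formed at every point of $\mathbb C(\mathcal{COP}(p))$. In [14] it is used to describe that set locally under three assumptions:

- **j)** $U$ is in the relative interior of $\mathcal{CP}(p)\cap X^\perp$;
- **jj)** the subspaces ${\rm span}\{tt^\top:t\in T_a(s)\}$, $s\in S$, are linearly independent;
- **jjj)** $M(t)=P_*(s)$ for every $s\in S$ and every vertex $t$ of $T_a(s)$.

Let $G$ be a standard Gaussian element of $\mathbb S(p)$. Its diagonal entries have variance $1$, and its other entries have variance $1/2$. Let $\Pi$ be the metric projection onto $\mathcal{CP}(p)$. From now on, $(X,U)$ is the random point of $\mathbb C(\mathcal{COP}(p))$ given by
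$$U=\Pi(G),\qquad X=U-G.\tag{3}$$
The matrix $X$ is the projection of $-G$ onto $\mathcal{COP}(p)$. Hence $X$ and $U$ are both 1-Lipschitz functions of $G$, and $G\bullet U=\|U\|^2$. The statistical dimension of $\mathcal{CP}(p)$ is $\delta=\mathbb E\|U\|^2$.

Our aim is to find the size of system (2) at the point (3) as $p\to\infty$.

Throughout, $p$ is sufficiently large. The letters $c,C,C_0,C_1,\dots$ and the symbol $O(\cdot)$ refer to positive absolute constants. These do not depend on the parameters $\omega$ and $L$ introduced below, although the meaning of "sufficiently large" may.

## 3. Auxiliary constructions and results

Denote $\Sigma=\{t\in\mathbb R^p_+:\|t\|=1\}$ and
$$r=p^{1/4},\qquad \lambda=\sqrt{\ln p-3\ln\ln p},\qquad\theta=\sqrt2\,\lambda .$$
The value of $\lambda$ is chosen so that
$$pe^{-\lambda^2/2}=(1+o(1))\,r^2\lambda^3.\tag{4}$$

We use two standard facts.

**(G1)** If $F$ is a real 1-Lipschitz function of $G$, then ${\rm Var}\,F\le1$ and $\mathbb P\{F-\mathbb EF\ge x\}\le e^{-x^2/2}$ for $x\ge0$; see [5].

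**(G2)** Let two finite centred Gaussian families satisfy $\mathbb E(A_i-A_j)^2\le\mathbb E(B_i-B_j)^2$ for all $i,j$. Then $\mathbb E\ln\sum_i w_ie^{A_i}\le\mathbb E\ln\sum_i w_ie^{B_i}$ for all weights $w_i>0$. Consequently $\mathbb E\max_i(A_i-\psi_i)\le\mathbb E\max_i(B_i-\psi_i)$ for all numbers $\psi_i$. This is the Sudakov–Fernique comparison; see the proof in [6]. It extends to the infinite families below by monotone convergence.

The next lemma lets us pass from $G$ to the non-Gaussian matrix $X$. It follows from a known martingale argument (cf. [11]), which is recalled in the appendix.

**Lemma 3.1.** *If $F:\mathbb S(p)\to\mathbb S(p)$ is 1-Lipschitz and $\varphi:\mathbb S(p)\to\mathbb R$ is convex and Lipschitz, then $\mathbb E\varphi(F(G)-\mathbb EF(G))\le\mathbb E\varphi(G)$.*

Let $z$ be a standard normal variable. For functions on $\mathbb R$ define
$$H_\Delta f(h)=\mathbb Ef(h+\sqrt{2\Delta}\,z),\qquad \mathcal T_{\gamma,\Delta}f=\gamma^{-1}\ln H_\Delta e^{\gamma f}.$$
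The following lemma is Guerra's bound [12] at zero temperature. The appendix derives it in the form we need.

**Lemma 3.2.** *Let $\psi:\mathbb R_+\to\mathbb R$ be Lipschitz, $\mu>0$, $0<\gamma_1<\dots<\gamma_n$ and $q_j=j/n$. Put*
$$\Psi_n(h)=\max_{x\ge0}\,(hx-\psi(x)-\mu x^2),\qquad\Psi_{j-1}=\mathcal T_{\gamma_j,1/n}\Psi_j .$$
*Then*
$$\mathbb E\max_{t\in\Sigma}\Big(t^\top Gt-\sum_k\psi(t_k)\Big)\le p\Psi_0(0)+\mu-\frac12\sum_{j=1}^n\gamma_j(q_j^2-q_{j-1}^2).\tag{5}$$

To estimate $\Psi_0$, we compare this nonlinear recursion with the heat flow $H_\Delta$.

**Lemma 3.3.** *Let $f$ be non-negative, non-decreasing and convex. Suppose that $2\nu f'\le u$ almost everywhere, where $\nu>0$ and $u$ is 1-Lipschitz. Let $\gamma>0$ and $0<\Delta<\nu/\gamma$. Then $f_\Delta=\mathcal T_{\gamma,\Delta}f$ is finite, non-negative, non-decreasing and convex, and*
$$2(\nu-\gamma\Delta)f_\Delta'\le H_\Delta u,\tag{6}$$
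$$H_{q-\Delta}f_\Delta(0)-H_qf(0)=\gamma\int_0^\Delta H_{q-\sigma}\big[(f_\sigma')^2\big](0)\,d\sigma\qquad\forall q\ge\Delta.\tag{7}$$

*Proof.* We have $f(y)\le y^2/(4\nu)$ up to terms of linear growth, so $f_\Delta$ is finite and smooth. It is clearly non-negative and non-decreasing, and it is convex by Hölder's inequality.

Fix $h$. Let $\langle\cdot\rangle$ denote the average over $y$ with density proportional to $\exp(\gamma f(y)-(y-h)^2/(4\Delta))$. Put $D=f_\Delta'(h)$. Then $D=\langle f'\rangle$, and integration by parts gives $\langle y\rangle-h=2\gamma\Delta D$.

Both $y-u(y)$ and $e^{\gamma f(y)}$ are non-decreasing. Chebyshev's association inequality therefore gives $\langle y-u(y)\rangle\ge h-H_\Delta u(h)$. Hence
$$2\nu D\le\langle u\rangle\le H_\Delta u(h)+2\gamma\Delta D,$$
which is (6).

The function $e^{\gamma f_\sigma}$ solves the heat equation, so $\partial_\sigma f_\sigma=f_\sigma''+\gamma(f_\sigma')^2$. Apply Itô's formula to $f_{q-y}(\sqrt2B_y)$ for $q-\Delta\le y\le q$, where $B$ is a Brownian motion. By (6), $f'_\sigma$ grows at most linearly, so the stochastic integral has mean zero. Taking expectations gives (7). ∎

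For a parameter $\omega\ge0$ set
$$K=e^{3(\omega+1)},\qquad \tau_-=\frac1{Kr\lambda^2},\qquad\tau_+=\frac K{r\lambda^2},\qquad \varrho(x)=\min(x,\tau_-)+(x-\tau_+)_+,$$
$$R_\omega(t)=\sum_k\varrho(t_k),\qquad\psi_\omega(t)=\theta\|t\|_1-\frac\omega\lambda R_\omega(t).$$
Thus $R_\omega(t)$ detects the part of $\|t\|_1$ carried by entries much smaller or much larger than $1/(r\lambda^2)$. In the next proposition it is essential that $C_0$ does not depend on $\omega$.

**Proposition 3.4.** *For every fixed $\omega\ge0$ and all sufficiently large $p$,*
$$\mathbb E\max_{t\in\Sigma}\big(t^\top Gt-\psi_\omega(t)\big)\le C_0\,r/\lambda .\tag{8}$$

*Proof.* We apply Lemma 3.2 with $\psi(x)=\theta x-\omega\varrho(x)/\lambda$ and
$$\mu=r\lambda,\qquad n=\lfloor\lambda^2/8\rfloor,\qquad\mu_j=2^{j-n}\mu,\qquad\gamma_j=n\mu_{j-1}.$$
Then $\gamma_j/n=\mu_j-\mu_{j-1}$. Summation by parts gives
$$\mu-\frac12\sum_j\gamma_j(q_j^2-q_{j-1}^2)\le\mu-\sum_j(\mu_j-\mu_{j-1})q_{j-1}=\frac1n\sum_{j=1}^n\mu_j\le\frac{Cr}\lambda .$$
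It remains to show that $p\Psi_0(0)\le Cr/\lambda$.

First we bound $\Psi_n'$. The function $\Psi_n$ is non-negative, non-decreasing and convex. Where it is differentiable, $x=\Psi_n'(h)$ is the maximizer in its definition. Put $\vartheta=\theta-(\omega+1)/\lambda$ and $d=\omega\mu/(2K)\le\mu/2$.

If $x>0$, the left derivative of the objective at $x$ is non-negative. This means that
$$2\mu x\le h-\theta+\frac\omega\lambda\varrho'(x-)\le h-\vartheta-\frac1\lambda .$$
In particular, $\Psi_n$ vanishes for $h\le\vartheta$. If $x>\tau_-$, then $\varrho'(x-)\le x/\tau_+$, and so $2(\mu-d)x\le h-\theta$. If $0<x\le\tau_-$, then $2\mu x\le2/(K\lambda)\le 2(h-\vartheta)/K$. Therefore
$$2\mu\Psi_n'\le u_1:=(h-\vartheta)_+,\qquad 2(\mu-d)\Psi_n'\le u_2:=\max\Big\{(h-\theta)_+,\ \frac2K(h-\vartheta)_+\Big\}.$$

The functions $u_1,u_2$ and their images under $H_\Delta$ are 1-Lipschitz, so (6) can be iterated. For $0<\sigma\le1/n$ and $q=q_j-\sigma$ we obtain
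$$(\mathcal T_{\gamma_j,\sigma}\Psi_j)'\le\frac{H_{1-q}u_1}{\mu_{j-1}}\ \text{ for all }j,\qquad(\mathcal T_{\gamma_j,\sigma}\Psi_j)'\le\frac{H_{1-q}u_2}{\mu_{j-1}}\ \text{ if }\mu_{j-1}\ge2d.\tag{9}$$

Next let $u(h)=(h-\theta_y)_+$, where $\theta_y=\theta-y/\lambda$ and $y\in\{0,\omega+1\}$. We have $H_q[(H_{1-q}u)^2](0)=\mathbb E\,u(h_1)u(h_2)$ for centred jointly Gaussian $h_1,h_2$ with variances $2$ and covariance $2q$. Moreover $u(h_1)u(h_2)\le u(\frac{h_1+h_2}2)^2$, and $\frac{h_1+h_2}2$ has variance $1+q$. We combine (4) with the elementary bounds
$$\mathbb E(z-x)_+^2\le x^{-3}e^{-x^2/2}\ \ (x>0),\qquad \frac{\theta_y^2}2\ge\lambda^2-2y,\qquad\frac1{1+q}\ge\frac12+\frac{1-q}4 .$$
For $0\le q\le q_j$ this yields
$$p\,H_q\big[(H_{1-q}u)^2\big](0)\le Ce^{2y}r^2e^{-\lambda^2(1-q)/4}\le Ce^{2y}r^2\,4^{j-n}.\tag{10}$$

Now write
$$p\Psi_0(0)=pH_1\Psi_n(0)+\sum_{j=1}^np\big(H_{q_{j-1}}\Psi_{j-1}(0)-H_{q_j}\Psi_j(0)\big).$$
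Integrating $\mu\Psi_n'\le u_2$ gives $2\mu\Psi_n\le(h-\theta)_+^2+\frac2K(h-\vartheta)_+^2$. By (10) with $q=1$, the first term is at most $Cr^2/\mu=Cr/\lambda$.

By (7), (9) and (10), the $j$-th term of the sum is at most $C2^{j-n}r/\lambda$ if $\mu_{j-1}\ge2d$. For the remaining indices it is at most $Ce^{2(\omega+1)}2^{j-n}r/\lambda$. These indices satisfy $2^{j-n}<2\omega/K$, so together they contribute at most $C\omega e^{-(\omega+1)}r/\lambda\le Cr/\lambda$. This proves (8). ∎

To make use of (1), we also need test matrices of rank two. For $w\in\Sigma$ and $\tau>0$ put
$$Q_\tau(w)=ww^\top-vv^\top,\qquad v=w\wedge\tau .$$
Then $A\bullet Q_\tau(w)=(w-v)^\top A(w+v)$ for $A\in\mathbb S(p)$. Also $\|Q_\tau(w)\|\le1$, because $0\le Q_\tau(w)\le ww^\top$ entrywise. The next lemma is proved in the appendix.

**Lemma 3.5.** *If $w,w'\in\Sigma$ satisfy $\|w\wedge\tau\|^2\le\eta$ and $\|w'\wedge\tau\|^2\le\eta$, then*
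$$\|Q_\tau(w)-Q_\tau(w')\|\le(1+2\eta)\,\|ww^\top-w'w'^\top\|.$$

**Proposition 3.6.** *Let $Y=\mathbb EX-X$. Fix $\omega\ge0$ and $L\ge1$, and let $0<\tau\le L/(r\lambda^2)$ be non-random. For sufficiently large $p$, each of the following statements fails with probability at most $\exp(-\sqrt p/(2\ln p))$:*
$$t^\top Yt\le\psi_\omega(t)+Cr/\lambda\qquad\forall t\in\Sigma,\tag{11}$$
$$Y\bullet Q_\tau(w)\le\psi_\omega(w)+CLr/\lambda\qquad\forall w\in\Sigma\text{ with }\|w\|_1\le3r.\tag{12}$$

*Proof.* Let $\varphi(A)=\max_w(A\bullet Q_\tau(w)-\psi_\omega(w))$, where $w$ runs over the vectors in (12). This function is convex and 1-Lipschitz. For these vectors, $\|w\wedge\tau\|^2\le3r\tau\le\eta:=3L/\lambda^2$ and $\psi_\omega(w)\le3r\theta$.

We apply Lemma 3.1, then (G2) with Lemma 3.5, and then (8):
$$\mathbb E\varphi(Y)\le\mathbb E\varphi(G)\le\mathbb E\max_w\big((1+2\eta)w^\top Gw-\psi_\omega(w)\big)\le(1+2\eta)\frac{C_0r}\lambda+6\eta r\theta\le\frac{CLr}\lambda .$$
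Since $\varphi(Y)$ is a 1-Lipschitz function of $G$, statement (12) follows from (G1) with $x=r/\lambda$. Statement (11) follows in the same way from Lemma 3.1 and (8). ∎

## 4. Statistical dimension and solid angle

In this section we locate the matrix $U$. Denote
$$U_*=\frac\theta2\Big(rI+\frac1r\mathbf 1\mathbf 1^\top\Big),\qquad\text{so that}\quad\|U_*\|^2=\lambda^2(p^{3/2}+p).$$

**Theorem 4.1.** *We have $\delta=p^{3/2}(\ln p-3\ln\ln p+O(1))$ and $\mathbb E\|U-U_*\|^2=O(p^{3/2})$.*

*Proof.* We begin with the lower bound. Every $Z\in\mathcal{CP}(p)$ satisfies $G\bullet Z\le U\bullet Z$. Hence, for a random $Z\in\mathcal{CP}(p)$,
$$\mathbb E\,G\bullet Z\le\big(\delta\;\mathbb E\|Z\|^2\big)^{1/2}.\tag{13}$$

Let $A$ be the adjacency matrix of the graph in which $i\neq j$ are joined when $G_{ij}>\lambda/\sqrt2$. Its edges are independent and have probability $\chi=\mathbb P\{z>\lambda\}$. By (4), $p\chi\ge cr^2\lambda^2$. Put
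$$\varepsilon=\frac r{p\chi},\qquad\eta=\varepsilon r=O(\lambda^{-2}),\qquad Z=(I+\varepsilon A)^2\in\mathcal{CP}(p).$$
For all $i,j$, the entry $(A^2)_{ij}$ is independent of $G_{ij}$. Therefore
$$\mathbb E\,G\bullet Z=2\varepsilon\,\mathbb E\,G\bullet A\ge\theta r(p-1).$$

A diagonal entry $Z_{ii}=1+\varepsilon^2\sum_kA_{ik}$ has mean at most $1+\eta$ and variance at most $\eta$. An off-diagonal entry $Z_{ij}=2\varepsilon A_{ij}+\varepsilon^2\sum_kA_{ik}A_{kj}$ is a sum of independent terms. It has mean at most $(2r+r^2)/p$ and variance at most $(4\eta+\eta^2)/p$. Thus $\mathbb E\|Z\|^2\le2p(1+C\lambda^{-2})$, and (13) gives $\delta\ge p^{3/2}(\lambda^2-C)$.

For the upper bound, let $\xi=\max_{t\in\Sigma}(t^\top Gt-\theta\|t\|_1)$. By the inequality of arithmetic and geometric means, $t^\top U_*t\ge\theta\|t\|_1$ on $\Sigma$. Consequently
$$U_*+xI-G\in\mathcal{COP}(p)\qquad\text{whenever }x\ge\xi.\tag{14}$$
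Put $V=U_*+\xi_+I$. Proposition 3.4 with $\omega=0$ and (G1) give $\mathbb E\xi_+^2\le Cr^2/\lambda^2$. It follows that
$$\mathbb E\|V-U_*\|^2\le Cp^{3/2}/\lambda^2,\qquad\mathbb E\|V\|^2\le p^{3/2}(\lambda^2+C).$$

By (14), $V\bullet U\ge G\bullet U=\|U\|^2$, and hence $\|V-U\|^2\le\|V\|^2-\|U\|^2$. Taking expectations gives $\delta\le p^{3/2}(\lambda^2+C)$. In view of the lower bound, it also gives $\mathbb E\|V-U\|^2\le Cp^{3/2}$, which implies the second claim. ∎

The law of $G$ is invariant under simultaneous permutations of rows and columns. Hence $\mathbb EX=\mathbb EU=aI+b\mathbf 1\mathbf 1^\top$ for some numbers $a,b$. Theorem 4.1 determines their product more precisely than either factor, and Section 5 depends on this.

**Proposition 4.2.** *The numbers $a$ and $b$ satisfy*
$$a/r=\theta/2+O(1),\qquad br=\theta/2+O(1),\qquad2\sqrt{ab}=\theta+O(1/\lambda).\tag{15}$$

*Proof.* Put $\alpha=a/r$ and $\beta=br$. For all real $x,y$,
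$$\|xrI+yr^{-1}\mathbf 1\mathbf 1^\top\|^2=p^{3/2}(x^2+y^2+2xyp^{-1/2}).$$
By Theorem 4.1, both $\|\mathbb EU-U_*\|^2$ and $\mathbb E\|U-\mathbb EU\|^2=\delta-\|\mathbb EU\|^2$ are $O(p^{3/2})$. The first estimate gives $\alpha,\beta=\theta/2+O(1)$. The second gives $\alpha^2+\beta^2=\lambda^2+O(1)$. Hence $4ab=2(\alpha^2+\beta^2)-2(\alpha-\beta)^2=\theta^2+O(1)$. ∎

The set $T_a(X)$ is empty exactly when $-G$ is in the interior of $\mathcal{COP}(p)$. The next theorem therefore gives the probability that system (2) has no blocks.

**Theorem 4.3.** *We have $\ln\mathbb P\{G\in\mathcal{COP}(p)\}=-\frac12p^{3/2}(\ln p-3\ln\ln p+O(1))$.*

*Proof.* By symmetry, the probability equals $\mathbb P\{\|U\|=0\}$. By (G1) it is at most $\exp(-(\mathbb E\|U\|)^2/2)\le\exp(-(\delta-1)/2)$.

For the lower bound, put $V_0=U_*+(C_0r/\lambda+2)I$. By (8), (14) and (G1), with probability at least $1/2$ we have both $V_0-G\in\mathcal{COP}(p)$ and $V_0\bullet G\ge-2\|V_0\|$. A shift of the Gaussian density gives
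$$\mathbb P\{G\in\mathcal{COP}(p)\}=\mathbb E\Big[e^{V_0\bullet G-\|V_0\|^2/2};\ V_0-G\in\mathcal{COP}(p)\Big]\ge\tfrac12e^{-\|V_0\|^2/2-2\|V_0\|}.$$
Since $\|V_0\|^2=p^{3/2}(\lambda^2+O(1))$, the two bounds agree. ∎

## 5. System of defining equations at a typical point

We now prove the main result. It concerns all zeros of $X$ simultaneously.

**Theorem 5.1.** *With probability at least $1-\exp(-\sqrt p/(3\ln p))$, the set $T_a(X)$ is nonempty and every $t\in T_a(X)$ satisfies*
$$c\sqrt p\,\ln p\le|{\rm supp}(t)|\le|M(t)|\le C\sqrt p\,\ln p,\qquad\big|\,p^{1/4}\|t\|-1\big|\le\frac C{\sqrt{\ln p}}.\tag{16}$$
*In particular, $c\sqrt p\ln p\le p(s)\le C\sqrt p\ln p$ for all $s\in S$.*

*Proof.* We will use one instance of (11) and at most $p+1$ instances of (12), all with non-random parameters. Together with Theorem 4.3, this gives the stated probability.

Let $t$ be any zero of $X$, scaled for this proof so that $t\in\Sigma$. Put $\ell=\|t\|_1$.

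*Step 1: the norm and the lower bound.* Put $\ell_0=\sqrt{a/b}$. By (15), $\ell_0=r(1+O(1/\lambda))$. Since $t^\top Xt=0$,
$$t^\top Yt=a+b\ell^2=b(\ell-\ell_0)^2+2\sqrt{ab}\,\ell .$$
Hence (11) and (15) give
$$b(\ell-\ell_0)^2+\frac\omega\lambda R_\omega(t)\le\frac{C(r+\ell)}\lambda .$$
Both terms on the left are non-negative, and $b\ge\lambda/(2r)$. It follows that
$$|\ell-r|\le Cr/\lambda,\qquad\omega R_\omega(t)\le C_1r,\tag{17}$$
where $C_1$ does not depend on $\omega$. The first inequality gives the last claim in (16).

Fix $\omega=4C_1$, and let $K_1$ and $\tau_1=K_1/(r\lambda^2)$ be the corresponding values of $K$ and $\tau_+$. Thus $K_1$ is an absolute constant. By (17),
$$\|t\wedge\tau_1\|_1\ge\ell-R_\omega(t)\ge r/2 .\tag{18}$$
Therefore $|{\rm supp}(t)|\ge r/(2\tau_1)=r^2\lambda^2/(2K_1)$.

*Step 2: perturbations of a zero.* Suppose that $w=xt\pm v\in\Sigma$, where
$$v=w\wedge\tau,\quad{\rm supp}(v)\subset M(t),\quad\|w\|_1\le3r,\quad\|v\|^2=O(\lambda^{-2}),\quad x=1+O(\lambda^{-2}).$$
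One of the vectors $w-v$ and $w+v$ equals $xt$, and the other is supported in $M(t)$. By (1), $X\bullet Q_\tau(w)=0$. Hence
$$Y\bullet Q_\tau(w)=a(1-\|v\|^2)+b(\|w\|_1^2-\|v\|_1^2).$$
Substituting $\|w\|_1=x\ell\pm\|v\|_1$, we get
$$Y\bullet Q_\tau(w)-\theta\|w\|_1=(a+bx^2\ell^2-\theta x\ell)-a\|v\|^2\pm\|v\|_1(2bx\ell-\theta).$$
The first bracket is at least $(2\sqrt{ab}-\theta)x\ell\ge-Cr/\lambda$. The quantities $a\|v\|^2$ and $\|v\|_1b\ell\,|x-1|$ are $O(r/\lambda)$. Thus
$$Y\bullet Q_\tau(w)-\theta\|w\|_1\ge\pm\|v\|_1(2b\ell-\theta)-Cr/\lambda .\tag{19}$$

*Step 3: removing mass from the small entries.* For $x\in[1,2]$ put $v=(xt/2)\wedge\tau_1$ and $w=xt-v$. Then $v=w\wedge\tau_1$ and $\|w\|_1\le2\ell\le3r$. We have $\|w\|\le1$ for $x=1$ and $\|w\|\ge1$ for $x=2$, so we may choose $x$ with $\|w\|=1$.

Since $\|v\|^2\le w^\top v\le3r\tau_1=O(\lambda^{-2})$, we get $x^2=\|w+v\|^2=1+O(\lambda^{-2})$. Thus (19) holds with the minus sign. Comparing it with (12) for $\omega=0$ and $L=K_1$ gives $\|v\|_1(\theta-2b\ell)\le Cr/\lambda$. By (18), $\|v\|_1\ge r/4$. Hence
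$$2b\ell\ge\theta-C/\lambda.\tag{20}$$

*Step 4: adding mass on $M(t)$.* Take a new value of $\omega$, to be fixed below, with the corresponding $K$ and $\tau_-$. We use (12) with $L=1$ and $\tau=r/k$, for all integers $k$ with $Kr^2\lambda^2\le k\le p$.

Suppose that $k=|M(t)|\ge Kr^2\lambda^2$. Put $\tau=r/k\le\tau_-$ and $v=\tau\mathbf 1_{M(t)}$. Then $\|v\|_1=r$ and $\|v\|^2\le\lambda^{-2}$. Choose $x\in[0,1]$ so that $w=xt+v$ has norm one.

The equality $1=x^2+2x\tau\ell+\tau r$ shows that $x=1+O(\lambda^{-2})$. Moreover $v=w\wedge\tau$ by (1), $\|w\|_1\le3r$, and $R_\omega(w)\ge k\tau=r$. Now (19) with the plus sign, (20) and (12) give
$$-\frac{Cr}\lambda\le Y\bullet Q_\tau(w)-\theta\|w\|_1\le-\frac{\omega r}\lambda+\frac{Cr}\lambda .$$
Hence $\omega\le C_2$, where $C_2$ does not depend on $\omega$. For $\omega=C_2+1$ this is a contradiction. With this choice, $|M(t)|<Kr^2\lambda^2\le K\sqrt p\ln p$. ∎

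We turn to the number of blocks. Let $\mathcal F$ be the minimal face of $\mathcal{CP}(p)$ containing $U$.

**Theorem 5.2.** *With probability $1-O(1/p)$,*
$$|S|\ge p\Big(1-\frac C{\sqrt{\ln p}}\Big),\qquad m\ge cp^2\ln^2p,\qquad\dim\mathcal F\le p^{3/2}\ln p .$$
*On this event, Assumptions j) and jj) imply $|S|\le p^{3/2}\ln p$ and $m\le Cp^{5/2}\ln^3p$.*

*Proof.* By Theorems 4.1 and 5.1 and by (G1), we may assume that (16) holds, that $\|U-U_*\|\le Cp^{3/4}$, and that $\|U\|^2\le\delta+p^{3/2}$.

If $t,t'\in T_a(s)$, then their midpoint is also in $T_a(X)$. The parallelogram law and (16) give $\|t-t'\|^2\le C\|t\|^2/\lambda$.

Choose one point in each $T_a(s)$. Let $\Lambda$ be the orthogonal projector onto the orthogonal complement of these points. Then $t^\top\Lambda t\le C\|t\|^2/\lambda$ for every zero $t$. The matrix $U$ is a sum of matrices $tt^\top$ with $t$ a zero of $X$, so
$$\Lambda\bullet U\le\frac C\lambda\,{\rm trace}\,U\le\frac C\lambda\sqrt p\,\|U\|\le Cp^{5/4}.$$
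On the other hand,
$$\Lambda\bullet U\ge\Lambda\bullet U_*-\sqrt p\,\|U-U_*\|\ge\frac{\theta r}2(p-|S|)-Cp^{5/4}.$$
Hence $p-|S|\le Cp/\lambda$. Theorem 5.1 then gives the lower bound on $m$.

The projection $\Pi$ is the 1-Lipschitz gradient of a convex function. Its Jacobian $\mathcal J$ at $G$ therefore exists almost surely and is symmetric, with spectrum in $[0,1]$.

If $D\in{\rm span}\,\mathcal F$ and $|\varepsilon|$ is small, then $U+\varepsilon D\in\mathcal F\subset X^\perp$. Thus $\Pi(G+\varepsilon D)=U+\varepsilon D$. It follows that $\dim\mathcal F\le{\rm trace}\,\mathcal J$.

The second-order Stein identity for Lipschitz maps [4] states that
$$\mathbb E(G\bullet U-{\rm trace}\,\mathcal J)^2=\mathbb E\|U\|^2+\mathbb E\,{\rm trace}\,\mathcal J^2 .$$
The right side is at most $2p^2$. So, outside an event of probability at most $2/p$,
$$\dim\mathcal F\le\|U\|^2+p^{3/2}\le\delta+2p^{3/2}\le p^{3/2}\ln p .$$

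Under Assumption j), $\mathcal F=\mathcal{CP}(p)\cap X^\perp$. Assumption jj) then gives $|S|\le\dim\mathcal F$, and the upper bound on $m$ follows from Theorem 5.1. ∎

## 6. Some comments on the results

*The role of Assumptions j)–jjj).* Only the last sentence of Theorem 5.2 uses any of these assumptions. We do not determine the probability that they hold.

*Smaller blocks are impossible.* Every nonzero column in a cp-factorization of $U$ is a zero of $X$. By Theorem 5.1, a typical $U$ therefore has no nonzero completely positive summand supported on fewer than $c\sqrt p\ln p$ indices in any decomposition within $\mathcal{CP}(p)$. So the lower bound on the blocks does not depend on how $T_a(X)$ is decomposed.

*Doubly non-negative matrices.* Let $N$ have zero diagonal and off-diagonal entries $(G_{ij})_+$. Let $\kappa$ be the operator norm of the Wigner matrix $N-\mathbb EN$, so that $\mathbb E\kappa^2=O(p)$. The matrix $Z=N+(1+\kappa)I$ is doubly non-negative, with $\mathbb E\,G\bullet Z=p(p-1)/4$ and $\mathbb E\|Z\|^2=O(p^2)$.

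Inequality (13) holds for any closed convex cone. Hence the doubly non-negative cone has statistical dimension at least $cp^2$. By the first part of the proof of Theorem 4.3, its dual has Gaussian measure at most $e^{-cp^2}$. Thus the sums of a semidefinite and a non-negative matrix fill a fraction at most $e^{-cp^2}$ of the solid angle of $\mathcal{COP}(p)$.

*Random conic systems.* Consider $k$ equations $G_i\bullet Z=0$, where the $G_i$ are independent copies of $G$. By [3, Theorem I], the probability of a nonzero solution $Z\in\mathcal{CP}(p)$ tends to $1$ if $(k-\delta)/p\to-\infty$, and to $0$ if $(k-\delta)/p\to+\infty$. Theorem 4.1 places this threshold at $p^{3/2}(\ln p-3\ln\ln p+O(1))$. The doubly non-negative relaxation keeps nonzero solutions up to $k=cp^2$.

## 7. Conclusion

At a typical point of $\mathbb C(\mathcal{COP}(p))$, the system of defining equations consists of at least $(1-o(1))p$ overlapping blocks, all of size comparable to $\sqrt p\ln p$. Its number of bi-linear equations exceeds the dimension of the cone by a factor of at least $c\ln^2p$. The same analysis gives two terms of the asymptotics of the statistical dimension of $\mathcal{CP}(p)$ and of the logarithm of the solid angle of $\mathcal{COP}(p)$.

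The results are asymptotic, and the constants were not optimized. The exact order of the number of blocks remains open, as does the limiting probability of Assumptions j)–jjj).

## Appendix A. Proofs of auxiliary statements

**Proof of Lemma 3.1.** Let $B,B'$ be independent standard Brownian motions in $\mathbb S(p)$ with $B_1=G$. By the Clark–Ocone formula,
$$F(G)-\mathbb EF(G)=\int_0^1D_q\,dB_q,$$
where $D_q$ is the conditional expectation of the Jacobian of $F$ at $B_1$, given $B_q$. The operator norm of $D_q$ is at most one.

Put $Z=\int_0^1({\rm Id}-D_qD_q^\top)^{1/2}dB'_q$. By Lévy's characterization of Brownian motion, $F(G)-\mathbb EF(G)+Z$ is standard Gaussian. Since $\mathbb E[Z\mid B]=0$, the claim follows from Jensen's inequality. ∎

**Proof of Lemma 3.2.** We follow the approach of [1]. Fix a finite set $\Sigma_0\subset\Sigma$ and $\beta>\gamma_n$, and put $\zeta_j=\gamma_j/\beta$.

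The Ruelle probability cascade with parameters $0<\zeta_1<\dots<\zeta_n<1$ is a family of random weights $v_\alpha>0$, $\alpha\in\mathbb N^n$, with sum one. It has the following property [16, Theorem 2.9]. Attach independent standard Gaussian vectors $g_{\alpha|j}$, independent of the weights, to the initial segments $\alpha|j=(\alpha_1,\dots,\alpha_j)$. For a Lipschitz function $F_n$ of $n$ such vectors, define $F_{j-1}=\zeta_j^{-1}\ln\mathbb E_je^{\zeta_jF_j}$, where $\mathbb E_j$ integrates out the $j$-th argument. Then
$$\mathbb E\ln\sum_\alpha v_\alpha\exp F_n(g_{\alpha|1},\dots,g_{\alpha|n})=F_0.\tag{21}$$

Take such vectors $g_{\alpha|j}\in\mathbb R^p$ and such scalars $z_{\alpha|j}$, with all of these and the weights independent of $G$. Put
$$A_{t,\alpha}=t^\top Gt+\sum_j\sqrt{q_j^2-q_{j-1}^2}\;z_{\alpha|j},\qquad B_{t,\alpha}=t^\top h_\alpha,\qquad h_\alpha=\sqrt{2/n}\sum_jg_{\alpha|j}.$$
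Let the longest common initial segment of $\alpha$ and $\alpha'$ have length $j$, and let $\rho=t^\top t'$. Then
$$\mathbb E(A_{t,\alpha}-A_{t',\alpha'})^2=4-2\rho^2-2q_j^2\le4-4\rho q_j=\mathbb E(B_{t,\alpha}-B_{t',\alpha'})^2 .$$
Write $\bar\psi(t)=\sum_k\psi(t_k)$. Applying (G2) conditionally on the weights, we get
$$\mathbb E\ln\sum_{t\in\Sigma_0,\,\alpha}v_\alpha e^{\beta(A_{t,\alpha}-\bar\psi(t))}\le\mathbb E\ln\sum_{t\in\Sigma_0,\,\alpha}v_\alpha e^{\beta(B_{t,\alpha}-\bar\psi(t))}.$$

The sum on the left factorizes. By (21), the left side is at least
$$\beta\,\mathbb E\max_{t\in\Sigma_0}\big(t^\top Gt-\bar\psi(t)\big)+\frac\beta2\sum_j\gamma_j(q_j^2-q_{j-1}^2).$$

On the right, bound the sum over $t$ by $|\Sigma_0|$ times its largest term, and apply (21) to $F_n=\beta\max_{t\in\Sigma_0}(t^\top h-\bar\psi(t))$. Since $\|t\|=1$, we have $F_n\le\beta(\mu+\sum_k\Psi_n(h_k))$. The recursion defining $F_0$ is monotone and acts on this sum coordinate by coordinate. So the right side is at most $\ln|\Sigma_0|+\beta(\mu+p\Psi_0(0))$.

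Divide by $\beta$, let $\beta\to\infty$, and let $\Sigma_0$ increase to a dense subset of $\Sigma$. This gives (5). ∎

**Proof of Lemma 3.5.** Write $v=w\wedge\tau$, $u=w-v$ and $\kappa=u^\top v=\tau\|u\|_1$. Use primes for the same objects built from $w'$. Put $D=ww^\top-w'w'^\top$ and $F=vv^\top-v'v'^\top$, so that $Q_\tau(w)-Q_\tau(w')=D-F$.

For every vector $y$ we have $y^\top Q_\tau(w)y=(u^\top y)^2+2(u^\top y)(v^\top y)$. Since $0\le u^\top v'\le\kappa$, this gives $Q_\tau(w)\bullet F\ge2\kappa\,v^\top(v-v')$. Adding the same inequality with $w$ and $w'$ exchanged, we obtain
$$(D-F)\bullet F\ge(\kappa+\kappa')\|v-v'\|^2+(\kappa-\kappa')(v+v')^\top(v-v').$$

Each of $u,u'$ has at most $\eta/\tau^2$ nonzero entries, so $|\kappa-\kappa'|\le\sqrt{2\eta}\,\|u-u'\|$. Also $\|v+v'\|\le2\sqrt\eta$. Corresponding entries of $u-u'$ and $v-v'$ never have opposite signs. With $\rho=w^\top w'\in[0,1]$, this gives
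$$2\|u-u'\|\,\|v-v'\|\le\|w-w'\|^2=2-2\rho\le2-2\rho^2=\|D\|^2 .$$
Thus $(D-F)\bullet F\ge-\sqrt2\,\eta\|D\|^2$, and
$$\|D-F\|^2=\|D\|^2-2(D-F)\bullet F-\|F\|^2\le(1+2\sqrt2\,\eta)\|D\|^2\le(1+2\eta)^2\|D\|^2 .\qquad∎$$
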